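# CUBE ROOT ASYMPTOTICS FOR TIME SERIES OF UNKNOWN PERSISTENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We develop cube root asymptotics for M-estimators without stationarity or mixing. The data are driven by linear filters of independent innovations whose log densities have curvature bounded below. The filters may vary with time and with the sample size. For a class of discontinuous criteria, every subsequential limit of the estimator is a mixture of Kim–Pollard laws. The main tool is a martingale central limit theorem in which the conditional variance need not converge in probability, and its limit need not be identified. We apply the theory to the maximum score estimator under a median restriction given the past, with smoothness and moment conditions. For integrated regressors that are not cointegrated, the slopes converge at the exact rate $n^{2/3}$, and we give the limit law. A sample splitting interval has asymptotically exact coverage uniformly over a class that contains stationary, nearly integrated, cointegrated and fractionally integrated regressors. For an autoregression with smooth symmetric unimodal errors, self-normalized least median of squares has Chernoff's limit law uniformly over roots in $[-1,1]$.

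## 1. Introduction

Estimators that maximize a step function of the parameter often converge at the cube root of the sample size. Examples include Chernoff's (1964) mode estimator, maximum score (Manski, 1975) and least median of squares (Rousseeuw, 1984). For independent observations, Kim and Pollard (1990) showed that the limit is the maximizer of a Gaussian process with quadratic drift. Seo and Otsu (2013, 2018) carried this theory to stationary, exponentially $\beta$-mixing series and to criteria that change with the sample size.

Many economic predictors are too persistent for such a theory, and their degree of persistence is rarely known. As a leading case, consider the binary choice model
$$y_t=\operatorname{sgn}(x_{1t}+\beta_{01}+x_{2t}'\beta_{02}+u_t),$$
where $x_t=(x_{1t},x_{2t}')'$ follows a vector autoregression and $u_t$ has conditional median zero. For integrated regressors, Park and Phillips (2000) analyzed maximum likelihood with a known error law. Moon (2004) proved consistency of maximum score, and Guerre and Moon (2006) showed that its rate is at least $n^{1/2}$. To our knowledge, its exact rate and limit law have remained unknown.

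A limit law at the unit root would not settle the question of inference, since procedures built for exact unit roots can fail for nearby roots (Elliott, 1998). Even under mixing, Seo and Otsu (2018, Section 2.2.1) leave open uniformly valid inference, both for dependent data and for subvectors.

The obstacle is that the curvature and the variance of the criterion stay random in the limit. When $u_t$ affects future regressors, they could be dependent on the noise in the criterion. For least squares, such dependence produces the Dickey–Fuller distribution. Existing martingale limit theorems exclude it by requiring the conditional variance to converge in probability (Hall and Heyde, 1980), or by expressing its limit through the limit of the partial sums of the innovations (Q. Wang, 2014). Each type of persistence then needs its own analysis, as in the work of Wang and Phillips (2009) and Duffy (2020) on kernel regression.

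We show that for cube root problems this dependence vanishes for a reason common to all the filters we consider. Near the true parameter, each observation changes the criterion only with small conditional probability. A martingale with this property is almost orthogonal to functions of finitely many linear forms of the innovations. The bound is relative to the mean of the function, so it applies to rare events such as visits of a random walk to a short interval (Lemma 2). This leads to a general limit theorem (Theorem 1) and to confidence intervals that need no rate, bandwidth or variance estimate (Theorem 2). Under the conditions of Section 4 we obtain three results.

1. For maximum score, the intervals are asymptotically exact uniformly over all linear combinations of the coefficients and over a class of regressors defined by a growth condition on forecast variances (Theorem 3). The class includes vector autoregressions of a given order with bounded impulse responses, whatever their roots and cointegrating rank.
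2. For integrated regressors that are not cointegrated, the slopes converge at the rate $n^{2/3}$ and the intercept at the rate $n^{1/6}$. The limit is a Kim–Pollard law mixed over a Brownian path and its local time (Corollary 1).
3. With a single regressor, self-normalized least median of squares has the same limit at the unit root as in the stationary case (Theorem 4).

Our assumptions are not nested with those of Seo and Otsu. We need independent innovations with smooth densities, and our applications restrict the errors given the whole past. The maximum score result does not cover lagged binary outcomes as regressors, for which see de Jong and Woutersen (2011), nor $I(2)$ or explosive regressors.

In related work, Anevski and Hössjer (2006) treat monotone estimators under long memory, and Bertail, Durot and Fernández (2024) give rates for monotone regression on a recurrent Markov chain. Cattaneo, Jansson and Nagasawa (2020) give a valid bootstrap for independent data, and Chiang and Rafi (2026) study multiway dependence.

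## 2. Cube root asymptotics with nonstationary observations

All objects may depend on $n$, except dimensions and constants. We write $E_t$ for expectation given $\mathcal F_t$, where $\mathcal F_0\subset\dots\subset\mathcal F_n$ is a filtration. The letters $c$ and $C$ denote positive constants that may change between lines. A nonnegative sequence is *bounded away from zero in probability* if its reciprocal is $O_p(1)$. Suprema and maximizers are assumed measurable.

Fix $C_0\ge1$. A function $q:\mathbb R^k\to(0,\infty)$ is called *regular* if $\log q(x)+C_0|x|^2/2$ is convex.

**Assumption D.** *The innovation $\varepsilon_t\in\mathbb R^m$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. It has mean zero, $E|\varepsilon_t|^4\le C_0$, and a regular density.*

For large enough $C_0$, normal, logistic and Student densities are regular. So is the convolution of any law with a nondegenerate normal law.

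A *linear state* is a sequence of vectors of fixed dimension
$$\zeta_t=\mu_t+\sum_{j=1}^tA_{tj}\varepsilon_j,$$
with nonrandom coefficients such that $\|A_{tj}\|\le n^K$ for some constant $K$. The coefficients are otherwise arbitrary. The random curvature and variance of the criterion will be sums of the following kind.

**Definition (Occupation functional).** *A basic functional is a sum $\sum_{t=1}^ng_t(\zeta_t)$, where $\zeta_t$ is a linear state and, for some constant $K$, the nonrandom functions $g_t$ take values in $[0,K]$, have Lipschitz constants at most $n^K$, and satisfy*
$$E_j\sum_{t>j}g_t(\zeta_t)\le K\qquad\text{for all }j\ge0.$$
*A nonnegative sequence $U_n$ is an occupation functional if for each $\eta>0$ there is a basic functional $U_n'$ with $\limsup_nP\{|U_n-U_n'|>\eta\}\le\eta$.*

Ordering the time indices and conditioning successively, as in Khas'minskii's lemma, shows that a basic functional satisfies
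$$EU_n^r\le r!\,(2K)^r,\qquad r=1,2,\dots\tag{1}$$
In particular, occupation functionals are tight.

We consider criteria $\sum_{t=1}^nf_{t,\theta}$, where $f_{t,\theta}$ is $\mathcal F_t$-measurable, $|f_{t,\theta}|\le1$ and $f_{t,0}=0$. The parameter $\theta\in\mathbb R^d$ has been centered at its true value and rescaled by a nonrandom matrix. Let $N\ge n^c$ be a nonrandom effective sample size, and put
$$\delta=N^{-1/3},\qquad\Theta_n=[-\delta\log n,\delta\log n]^d,\qquad\operatorname{osc}_t(U)=\sup_{\theta,\theta'\in U}|f_{t,\theta}-f_{t,\theta'}|.$$

**Definition (Nonstationary cube root class).** *The family $\{f_{t,\theta}\}$ is a nonstationary cube root class if there are random symmetric matrices $V_n$ and random seminorms $L_n(s)=\int|w's|\,\Lambda_n(dw)$, with $\Lambda_n$ a measure, such that the following hold.*

- **(i)** *Uniformly on $\Theta_n$, $\;N^{-1}\sum_tE_{t-1}f_{t,\theta}=-\theta'V_n\theta/2+o_p(|\theta|^2+\delta^2)$.*
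- **(ii)** *For all $s_1,s_2$, $\;N^{-2/3}\sum_tE_{t-1}(f_{t,\delta s_1}-f_{t,\delta s_2})^2=L_n(s_1-s_2)+o_p(1)$.*
- **(iii)** *For some $K_n=O_p(1)$, every cube $U\subset\Theta_n$ of side $\epsilon$ satisfies $\sum_tE_{t-1}\operatorname{osc}_t(U)\le K_nN\epsilon$. Also $\max_tE_{t-1}\operatorname{osc}_t(\Theta_n)=O_p(n^{-c})$.*
- **(iv)** *For each $s$, both $s'V_ns$ and $L_n(s)$ are occupation functionals. Their minima over $|s|=1$ are bounded away from zero in probability.*

Conditions (i)–(iii) are conditional versions of those used by Kim and Pollard and by Seo and Otsu. Neither $V_n$ nor $L_n$ is assumed to converge. We study estimators that satisfy
$$P\{\hat\theta\in\Theta_n\}\to1,\qquad\sum_tf_{t,\hat\theta}\ge\sup_{\theta\in\Theta_n}\sum_tf_{t,\theta}-o_p(N^{1/3}).\tag{2}$$
In Section 4 we verify (2) for the usual global optimizers.

The first step is to control the martingale $S_n(\theta)=\sum_t(f_{t,\theta}-E_{t-1}f_{t,\theta})$. This is done by standard chaining; see Nishiyama (2000) for general results of this type. We use Freedman's (1975) inequality: a martingale $M$ started at zero, with increments bounded by 4 and predictable variation $\langle M\rangle$, satisfies
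$$P\{|M_n|>\sqrt{2vy}+3y,\ \langle M\rangle_n\le v\}\le2e^{-y},\qquad v,y>0.\tag{3}$$

**Lemma M.** *Under (iii), for all $K,x\ge1$ and every cube $U\subset\Theta_n$ of side $\epsilon\ge1/N$,*
$$P\Big\{\sup_{\theta,\theta'\in U}|S_n(\theta)-S_n(\theta')|>CKx\sqrt{N\epsilon},\ K_n\le K\Big\}\le Ce^{-x},$$
*where $C$ depends only on $d$.*

*Proof.* Choose $J$ with $1\le2^{-J}N\epsilon<2$. At level $j\le J$, divide $U$ into $2^{dj}$ equal cubes and link each center to the center of its parent. On $\{K_n\le K\}$, the increment of $S_n$ along such a link has predictable variation at most $4KN\epsilon2^{-j}$. Apply (3) with $y_j=x+(d+1)j$. Outside an event of probability $Ce^{-x}$, all increments at level $j$ are at most $CKy_j(N\epsilon2^{-j})^{1/2}$, for every $j$. These bounds sum to at most $CKx\sqrt{N\epsilon}$.

On a cube $U'$ of level $J$, the oscillation of $S_n$ is at most $\sum_t\{\operatorname{osc}_t(U')+E_{t-1}\operatorname{osc}_t(U')\}$. By (iii) and (3), this is at most $CKy_J$ for all such cubes, outside another event of probability $Ce^{-x}$. Finally, $y_J\le Cx\sqrt{N\epsilon}$. □

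A cruder bound will be used to localize estimators.

**Lemma M′.** *Let $f_{t,\theta}$ be adapted and bounded by one, with an index set partitioned into at most $n^K$ cells. Suppose that, with probability tending to one, $\sum_tE_{t-1}\operatorname{osc}_t(U)\le1$ for every cell $U$. Put $\Pi(\theta)=\sum_tE_{t-1}|f_{t,\theta}|$. Then, with probability tending to one,*
$$|S_n(\theta)|\le C\{\sqrt{\Pi(\theta)\log n}+\log n\}\qquad\text{for all }\theta.$$

*Proof.* Take $y=(K+2)\log n$ in (3). Apply it at one point of each cell with $v=1,\dots,n$, and to the centered oscillations of each cell with $v=2$. The exceptional events have total probability $O(1/n)$. Within a cell, $\Pi$ varies by at most 1 and $S_n$ by at most $C\log n$. □

Lemma M gives the convergence rate. By (i), (iii) and (iv), we can choose $K$ so that the following holds with probability arbitrarily close to one for large $n$. We have $K_n\le K$, and $\sum_tE_{t-1}f_{t,\theta}\le-4^jN^{1/3}/K$ on each shell
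$$\{\theta\in\Theta_n:2^{j-1}\delta<|\theta|_\infty\le2^j\delta\},\qquad j\ge1.$$
Lemma M with $x=j$ bounds $|S_n|$ on this shell by $CKj2^{j/2}N^{1/3}$, except with probability $Ce^{-j}$. The drift dominates for large $j$, so (2) implies
$$\hat\theta=O_p(N^{-1/3}).\tag{4}$$

The main step is finite dimensional convergence. We begin with elementary properties of regular functions. Parts (a) and (c) together give a dimension-free Harnack inequality in the spirit of F.-Y. Wang (1997).

**Lemma 1.**

- **(a)** *If $q$ is regular and $q\le M$, then $\sqrt{\log(M/q)}$ is Lipschitz with constant $\sqrt{C_0/2}$.*
- **(b)** *A regular density on $\mathbb R^k$ is bounded by $(C_0/2\pi)^{k/2}$.*
- **(c)** *Regularity of densities is preserved by independent products, rotations, marginalization and conditioning on coordinates. If $Y$ has a regular density and $g>0$ is bounded and measurable, then $v\mapsto Eg(Y+v)$ is regular.*

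*Proof.* By convexity, for each $x$ there is a vector $\xi$ such that
$$\log q(x+h)\ge\log q(x)+\xi'h-C_0|h|^2/2\qquad\text{for all }h.$$
Exponentiating and integrating over $h$ gives (b).

Put $\psi=\log(M/q)\ge0$. The choice $h=\xi/C_0$ gives $|\xi|^2\le2C_0\psi(x)$. Hence $\psi(x+h)\le(\sqrt{\psi(x)}+\sqrt{C_0/2}\,|h|)^2$, which is (a).

In (c), products, rotations and conditioning are immediate. By Hölder's inequality, an integral of log-convex functions is log-convex. This covers marginals, which are finite everywhere by convexity. It also covers $Eg(Y+v)=\int g(x)q(x-v)\,dx$, since $q(x-v)e^{C_0|v|^2/2}$ is log-convex in $v$. □

The next lemma is the key to the paper. The factor $Eg(\zeta)$ in its bound allows us to sum it over many rare events.

**Lemma 2.** *Let Assumption D hold and let $n\ge2$, $K\ge1$. Let $\zeta=\mu+\sum_{t=1}^nA_t\varepsilon_t\in\mathbb R^k$ have nonrandom coefficients with $\|A_t\|\le n^K$, and let $g:\mathbb R^k\to[0,1]$ have Lipschitz constant at most $n^K$. Let $\Delta_t$ be complex martingale differences such that, almost surely,*
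$$|\Delta_t|\le\eta,\qquad\sum_t\{E_{t-1}(|\Delta_t||\varepsilon_t|)\}^2\le\eta^2.$$
*Then, with $C$ depending only on $k$, $K$ and $C_0$,*
$$\Big|E\,g(\zeta)\sum_t\Delta_t\Big|\le C\eta(\log n)^2\{Eg(\zeta)+n^{-K}\}.$$

*Proof.* Let $\xi$ be standard normal in $\mathbb R^k$ and independent of $\mathcal F_n$. Put $\varrho=n^{-2K-1}$ and
$$h=\{g(\zeta+\varrho\xi)+n^{-K}\}/2\in[n^{-K}/2,\,1].$$
We have $|g(\zeta+\varrho\xi)-g(\zeta)|\le n^{-K-1}|\xi|$, and $\sum_t\Delta_t$ is centered and bounded by $n\eta$. It therefore suffices to prove $|Eh\sum_t\Delta_t|\le C\eta(\log n)^2Eh$.

First we bound the influence of each innovation. Write $E_th=h_t(\varepsilon_t)$, where the function $h_t$ is obtained by integrating out $Y=(\varepsilon_{t+1},\dots,\varepsilon_n,\xi)$ and is determined by $\varepsilon_1,\dots,\varepsilon_{t-1}$. Let
$$M_t=(A_{t+1},\dots,A_n,\varrho I),\qquad G_t=M_tM_t',\qquad\tau_t=\|G_t^{-1/2}A_t\|.$$
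Moving $\varepsilon_t$ from $0$ to $e$ has the same effect on $\zeta+\varrho\xi$ as shifting $Y$ by $M_t'G_t^{-1}A_te$. This vector has length at most $\tau_t|e|$. By Lemma 1(c), the integral of $h$ over $Y$ is a regular function of the shift, and its values lie in $[n^{-K}/2,1]$. Lemma 1(a) gives
$$|\log h_t(e)-\log h_t(0)|\le a_t|e|,\qquad a_t=C\tau_t\sqrt{\log n}.\tag{5}$$

Next we bound the total influence by a determinant argument familiar from Lai and Wei (1982). Since $G_{t-1}=G_t+A_tA_t'$, we have $\det G_{t-1}\ge(1+\tau_t^2)\det G_t$. Thus
$$\sum_t\log(1+\tau_t^2)\le\log\frac{\det G_0}{\det G_n}\le C\log n,\qquad\text{so}\qquad\sum_t\min(1,a_t^2)\le C(\log n)^2.\tag{6}$$

If $a_t^2\le1/(2C_0)$, put $\mathcal A_t=\{a_t|\varepsilon_t|>1\}$ and $m_t=h_t(0)$. Otherwise let $\mathcal A_t$ be the whole sample space and put $m_t=0$. The events $\mathcal A_t$ are independent, and $\sum_tP(\mathcal A_t)\le C(\log n)^2$ by (6) and Chebyshev's inequality.

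In the first case $P(\mathcal A_t)\le1/2$, so (5) gives $m_t\le6E_{t-1}h$. It also gives $|E_th-m_t|\le2a_t|\varepsilon_t|m_t$ outside $\mathcal A_t$. Since $m_t$ is predictable, $Eh\Delta_t=E(E_th-m_t)\Delta_t$. In both cases, therefore,
$$|Eh\Delta_t|\le12\min(1,a_t)\,E\big[h\,E_{t-1}(|\Delta_t||\varepsilon_t|)\big]+\eta E[h\mathbb I_{\mathcal A_t}]+6\eta P(\mathcal A_t)Eh.$$

Sum over $t$. By the Cauchy–Schwarz inequality and (6), the first terms contribute at most $C\eta(\log n)Eh$. The third terms contribute at most $C\eta(\log n)^2Eh$. For the second terms, put $R=\sum_t\mathbb I_{\mathcal A_t}$. Jensen's inequality under the measure with density $h/Eh$ gives
$$\frac{E[hR]}{Eh}\le\log\frac{Ee^R}{Eh}\le2\sum_tP(\mathcal A_t)+\log(2n^K)\le C(\log n)^2.$$
This completes the proof. □

We can now prove the central limit theorem.

**Lemma C.** *Let Assumption D hold, and let $U_n$ be a vector of occupation functionals of fixed dimension. Let $X_t$ be real martingale differences such that, for some $c>0$ and some continuous function $v\ge0$,*
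$$|X_t|\le n^{-c},\qquad\sum_t(E_{t-1}|X_t|)^2=O_p(n^{-c}),\qquad\sum_tE_{t-1}X_t^2=v(U_n)+o_p(1).$$
*Then, for every bounded continuous $\phi$,*
$$E\,\phi(U_n)\big\{e^{i\sum_tX_t}-e^{-v(U_n)/2}\big\}\to0.$$

The second condition says that the variance comes from rare jumps. It fails for the least squares score.

*Proof.* Fix $R>0$ and write $v_t=E_{t-1}X_t^2$. Set $X_t$ to zero from the first $t$ at which $\sum_{j\le t}v_j>R$ or $\sum_{j\le t}(E_{j-1}|X_j|)^2>n^{-c/2}$. This rule is predictable. For the stopped sequence define the martingale
$$\mathcal E_t=\prod_{j\le t}\frac{e^{iX_j}}{E_{j-1}e^{iX_j}}.$$
Since $E_{t-1}e^{iX_t}=\exp\{-v_t/2+O(n^{-c}v_t)\}$, we have $|\mathcal E_t|\le e^R$ for large $n$. The increments $\Delta_t=\mathcal E_t-\mathcal E_{t-1}$ satisfy $|\Delta_t|\le C_R(|X_t|+E_{t-1}|X_t|)$. Two applications of Hölder's inequality give
$$E_{t-1}(|\Delta_t||\varepsilon_t|)\le C_R(E_{t-1}|X_t|^{4/3})^{3/4}\le C_R(E_{t-1}|X_t|)^{1/2}v_t^{1/4}.$$
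Hence Lemma 2 applies with $\eta=C_Rn^{-c/8}$.

Suppose first that the coordinates of $U_n$ are basic. Up to a constant factor, a monomial of degree $r$ in $U_n$ is a sum of $n^r$ terms $g(\zeta)$, where $\zeta$ stacks $r$ values of linear states. Apply Lemma 2 to each term, with a sufficiently large $K\ge r$, and use (1). It follows that $E(\mathcal E_n-1)p(U_n)\to0$ for every polynomial $p$.

Let $(\mathcal E,U)$ be a subsequential limit in law of $(\mathcal E_n,U_n)$. By (1), $|U|$ has an exponential moment and $E(\mathcal E-1)p(U)=0$ for all $p$. The function $\lambda\mapsto E(\mathcal E-1)e^{i\lambda'U}$ is real analytic and all its derivatives vanish at zero. It is therefore zero, so $E[\mathcal E\mid U]=1$. Thus
$$E(\mathcal E_n-1)\phi(U_n)\to0\qquad\text{for all bounded continuous }\phi.\tag{7}$$
As $\mathcal E_n$ is bounded, approximation extends (7) to occupation functionals when $\phi$ is also Lipschitz. Tightness removes the Lipschitz requirement.

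Finally, let $\phi$ have compact support and choose $R>1+\sup_{\operatorname{supp}\phi}v$. The probability that $\phi(U_n)\ne0$ and stopping occurs tends to zero. Without stopping, $\mathcal E_n=\exp\{i\sum_tX_t+v(U_n)/2+o_p(1)\}$. Applying (7) to $\phi e^{-v/2}$ proves the claim for this $\phi$. The general case follows from tightness of $U_n$. □

Let $V$ be positive definite, and let $L(s)=\int|w's|\,\Lambda(dw)$ be a norm. Let $G$ be the continuous centered Gaussian process with $G(0)=0$ and $E\{G(s_1)-G(s_2)\}^2=L(s_1-s_2)$. The process
$$Z(s)=G(s)-s'Vs/2$$
tends to $-\infty$ as $|s|\to\infty$ and has a unique maximizer, almost surely (Kim and Pollard, 1990, Lemmas 2.5 and 2.6). We denote the law of the maximizer by $\mathrm{KP}(V,L)$. Seminorms are given the topology of uniform convergence on the unit sphere.

**Theorem 1.** *Let Assumption D hold, let $\{f_{t,\theta}\}$ be a nonstationary cube root class, and let $\hat\theta$ satisfy (2). Then $(V_n,L_n)$ is tight. Along any subsequence on which it converges in law to $(V,L)$,*
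$$(V_n,L_n,N^{1/3}\hat\theta)\xrightarrow{d}(V,L,S),$$
*where the conditional law of $S$ given $(V,L)$ is $\mathrm{KP}(V,L)$.*

*Proof.* Tightness follows from (iv), since the Lipschitz constant of a seminorm is controlled by its values on a basis. Also by (iv), $V$ is positive definite and $L$ is a norm. The integral representation passes to $L$, because the representing measures can be placed on the unit sphere with tight total masses.

Fix $s_1,\dots,s_r$ and real numbers $a_1,\dots,a_r$, and put
$$X_t=N^{-1/3}\sum_ja_j(f_{t,\delta s_j}-E_{t-1}f_{t,\delta s_j}).$$
Then $|X_t|\le CN^{-1/3}$. By both parts of (iii),
$$N^{-2/3}\sum_t(E_{t-1}|f_{t,\delta s_j}|)^2=O_p(n^{-c}).\tag{8}$$
By (ii), (8) and polarization,
$$\sum_tE_{t-1}X_t^2=\frac12\sum_{j,k}a_ja_k\{L_n(s_j)+L_n(s_k)-L_n(s_j-s_k)\}+o_p(1).$$
Apply Lemma C with $v$ the positive part of this expression. The vector $U_n$ may include any finite set of further values of $s'V_ns$ and $L_n(s)$. It follows that the finite dimensional distributions of $N^{-1/3}S_n(\delta\,\cdot)$ converge jointly with $(V_n,L_n)$, and that given $(V,L)$ their limits are those of $G$.

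For equicontinuity, cover a bounded set of values of $s$ by $O(\eta^{-d})$ overlapping cubes of side $2\eta$. Lemma M with $x=(d+1)\log(1/\eta)$ bounds the oscillation of $N^{-1/3}S_n(\delta\,\cdot)$ on all of them by $CK\sqrt\eta\log(1/\eta)$. The exceptional probability is $O(\eta)+P\{K_n>K\}$.

By (i), $N^{-1/3}\sum_tf_{t,\delta s}$ therefore converges weakly to $Z(s)$ on compact sets, jointly with $(V_n,L_n)$. The conclusion follows from (2), (4) and the argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2). □

## 3. Inference under unknown persistence

In practice the effective sample size, the scaling of the parameter and the law of $(V,L)$ are unknown. We use only the following property, which all the limit laws share. The Cameron–Martin argument in its proof follows Cattaneo, Cox, Jansson and Nagasawa (2025).

**Lemma 3.** *If $S\sim\mathrm{KP}(V,L)$ and $a\ne0$, then $P\{a'S>0\}=P\{a'S<0\}=1/2$.*

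*Proof.* The processes $Z(s)$ and $Z(-s)$ have the same law, so it suffices to show that $P\{a'S=0\}=0$. Let $S_\tau$ maximize $Z(s)+\tau a's$. Since $G$ has stationary increments, completing the square shows that $S_\tau$ has the law of $S+\tau V^{-1}a$.

Place $\Lambda$ on the unit sphere. We can represent $G(s)$ as the integral of $\mathbb I\{0<z\le w's\}-\mathbb I\{w's<z\le0\}$ against Gaussian white noise with intensity $dz\,\Lambda(dw)$. The matrix $M=\int ww'\,d\Lambda$ is invertible because $L$ is a norm. Shifting the noise by the square integrable function $\tau w'M^{-1}a\,\mathbb I\{|z|\le R\}$ adds $\tau a's$ to $G(s)$ for $|s|\le R$.

By the Cameron–Martin theorem, this shift changes the law by $o(1)$ in total variation as $\tau\to0$. Since $\{S_\tau:|\tau|\le1\}$ is tight and $R$ is arbitrary, the law of $S_\tau$ converges to that of $S$ in total variation. Hence
$$P\{a'S=-\tau a'V^{-1}a\}=P\{a'S_\tau=0\}\to P\{a'S=0\}.$$
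The left side is zero for all but countably many $\tau$. □

Fix $B\ge2$. Draw independent labels $\iota_t$, uniform on $\{1,\dots,B\}$ and independent of $\mathcal F_n$. Let $\hat\theta^{(j)}$ be the estimator based on the criterion $\sum_t\mathbb I\{\iota_t=j\}f_{t,\theta}$. Using the range of subsample estimates as a confidence interval goes back to Hartigan (1969), and was developed for independent data by Kuchibhotla, Balakrishnan and Wasserman (2024). Here the groups are interlaced in time and can be strongly dependent.

**Theorem 2.** *Let Assumption D hold, let $\{f_{t,\theta}\}$ be a nonstationary cube root class, and let each $\hat\theta^{(j)}$ satisfy (2) for its own criterion. For any nonrandom vectors $a_n\ne0$,*
$$P\Big\{\min_ja_n'\hat\theta^{(j)}\le0\le\max_ja_n'\hat\theta^{(j)}\Big\}\to1-2^{1-B}.$$
*The length of this interval is $O_p(N^{-1/3}|a_n|)$.*

*Proof.* Add $\iota_1,\dots,\iota_t$ to $\mathcal F_t$. Assumption D still holds, and each group gives a nonstationary cube root class with $(V_n/B,L_n/B)$. It suffices to consider subsequences on which $a_n/|a_n|\to a$ and $(V_n,L_n)$ converges in law to $(V,L)$.

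Repeat the proof of Theorem 1 with linear combinations over all the groups. Products of summands from different groups are zero, and products of their conditional means are negligible by (8). The limiting Gaussian processes are thus independent given $(V,L)$. Hence the vectors $N^{1/3}\hat\theta^{(j)}$ converge jointly to conditionally independent draws from $\mathrm{KP}(V/B,L/B)$. By Lemma 3, their projections on $a$ are nonzero and have independent fair signs. The length bound follows from (4). □

For example, six groups give limiting coverage $31/32$.

## 4. Applications

### 4.1. Maximum score estimator

Let $x_t=(x_{1t},x_{2t}')'\in\mathbb R^d$ with $x_{1t}$ scalar. Put $X_t=(1,x_{2t}')'$ and $z_t=x_{1t}+X_t'\beta_0$, where $\beta_0=(\beta_{01},\beta_{02}')'$. The response $y_t\in\{-1,1\}$ is $\mathcal F_t$-measurable. For a fixed compact set $\mathcal B$, the estimator is
$$\hat\beta\in\arg\max_{\beta\in\mathcal B}\sum_ty_t\,\mathbb I\{x_{1t}+X_t'\beta\ge0\}.$$
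We impose Assumption D and, for constants $H\in(0,1)$ and $C_1$, the following conditions. Matrix inequalities are in the positive semidefinite order.

- **(a)** $x_t=\mu_t+\sum_{j=0}^{t-1}\Psi_j\varepsilon_{t-j}$ with nonrandom coefficients. The matrices $\Gamma_k=\sum_{j<k}\Psi_j\Psi_j'$ satisfy $I/C_1\le\Gamma_1\le C_1I$, $\;\mu_t'\Gamma_t^{-1}\mu_t\le C_1$, and
$$\Gamma_l\le C_1(l/k)^{2H}\Gamma_k,\qquad1\le k\le l\le n.$$
- **(b)** $E|\varepsilon_t|^p\le C_1$ for $p=4/(1-H)$, and $\mathcal B$ contains the ball of radius $1/C_1$ around $\beta_0$.
- **(c)** The conditional mean $\pi_t=E[y_t\mid\mathcal F_{t-1},x_t]$ satisfies
$$\pi_t\operatorname{sgn}(z_t)\ge\min(|z_t|,1)/C_1,\qquad|\pi_t-\kappa_tz_t|\le C_1z_t^2.$$
Here $\kappa_t\in[1/C_1,C_1]$ is determined by $(\mathcal F_{t-1},x_{2t})$. It is a function of a linear state of dimension at most $C_1$, with coefficients and Lipschitz constant at most $n^{C_1}$.

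Condition (c) is a smooth form of the median restriction. It holds for $y_t=\operatorname{sgn}(z_t+s_te_t)$ under two requirements. First, $e_t$ is independent of $(\mathcal F_{t-1},x_t)$, with median zero and a fixed Lipschitz density that is positive at zero. Second, the scale $s_t$ has the properties required of $\kappa_t$. The error $e_t$ may be a coordinate of $\varepsilon_t$ and so affect all future regressors.

Condition (a) covers
$$x_t=\sum_{i=1}^q\Phi_ix_{t-i}+M_0\varepsilon_t+M_1\varepsilon_{t-1},$$
started at zero, whenever the impulse responses $\Xi_j$ of the autoregressive part are bounded. Here $M_0$ and $M_1$ are bounded, $M_0M_0'\ge cI$ and $M_0M_1'=0$. Indeed, $\Gamma_k$ is then comparable to $\sum_{j<k}\Xi_j\Xi_j'$. The recursion gives $\Xi_{j+h}=\sum_{i=0}^{q-1}\Xi_{j-i}C_{ih}$ with bounded matrices $C_{ih}$, where $\Xi_j=0$ for $j<0$. So each block of $k$ consecutive terms $\Xi_j\Xi_j'$ sums to at most $C$ times the first block, and (a) holds with $H=1/2$. This allows stationary roots, real or complex unit roots, roots approaching the unit circle at any speed, and any cointegrating rank.

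Condition (a) also covers $\Psi_j=\operatorname{diag}(\psi_{1j},\dots,\psi_{dj})M_0$, where each $\psi_{i\cdot}$ is a fractional integration filter of order in $[0,H+1/2]$.

To define the normalization, let $b=(1,\beta_{02}')'$ and let $J$ be the matrix with $Jx_t=x_{2t}$. Put
$$\sigma_k^2=b'\Gamma_kb,\qquad N=n/\sigma_n,\qquad T=J-J\Gamma_nbb'/\sigma_n^2,\qquad\Omega=T\Gamma_nT',\qquad D=\operatorname{diag}(1,\Omega^{1/2}).$$
Thus $N$ is the order of the number of visits of $z_t$ to $[-1,1]$, and $\Omega$ measures the spread of $x_{2t}$ at those visits. With $w_t=D^{-1}X_t$, define
$$k_t=\frac{(1-|z_t|/\delta)_+}{N\delta},\qquad V_n=\sum_tk_t\kappa_tw_tw_t',\qquad L_n(s)=\sum_tk_t|w_t's|.\tag{9}$$
None of these quantities is used to compute the estimator or the interval.

**Theorem 3.** *Let $\mathcal P_n$ be the set of models that satisfy Assumption D and (a)–(c) with given constants. For every sequence of models in $\mathcal P_n$, the conclusion of Theorem 1 holds for $\hat\theta=D(\hat\beta-\beta_0)$, with $V_n$ and $L_n$ in (9). The maximum score estimators $\hat\beta^{(j)}$ from $B$ random groups satisfy*
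$$\sup_{P\in\mathcal P_n}\sup_{a\ne0}\Big|P\Big\{\min_ja'\hat\beta^{(j)}\le a'\beta_0\le\max_ja'\hat\beta^{(j)}\Big\}-(1-2^{1-B})\Big|\to0.$$
*The interval has length $O_p(N^{-1/3}|D^{-1}a|)$, which is the exact order of $a'(\hat\beta-\beta_0)$.*

*Proof.* Take any sequence of models, and put
$$f_{t,\theta}=y_t(\mathbb I\{z_t+w_t'\theta\ge0\}-\mathbb I\{z_t\ge0\}).$$
By (a), $cn^{1-H}\le N\le Cn$ and
$$\sum_{k\le l}\sigma_k^{-1}\le Cl/\sigma_l\le C(l/n)^{1-H}N,\qquad l\le n.\tag{10}$$

*Step 1: density and moment bounds.* By Lemma 1, given $\mathcal F_j$ with $j<t$, the vector $x_t$ has a density bounded by $C(\det\Gamma_{t-j})^{-1/2}$. The density of $z_t$ is bounded by $C/\sigma_{t-j}$ and has Lipschitz constant at most $C/\sigma_{t-j}^2$. It is also at least $c_R/\sigma_{t-j}$ within distance $R\sigma_{t-j}$ of $E_jz_t$. For this last bound, Chebyshev's inequality gives a point within $C\sigma_{t-j}$ of the mean where the density is at least $c/\sigma_{t-j}$, and Lemma 1(a) does the rest. In particular,
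$$E_jk_t\le C/(N\sigma_{t-j}).\tag{11}$$

Let $e_1$ be the first coordinate vector. Then $J=T(I-e_1b')$, and $\|\Omega^{-1/2}T\|\le C$ because $\Gamma_n\ge I/C_1$. Hence $\|D^{-1}\|\le C$, and
$$|w_t|\le C(1+|v_t|+|z_t|),\qquad v_t=\Omega^{-1/2}Tx_t.\tag{12}$$
The mean of $v_t$ is bounded, and its coefficient matrix on the stacked innovations has norm at most one. The Marcinkiewicz–Zygmund inequality gives $E|v_t|^p\le C$. So $\max_t|v_t|=O_p(n^{1/p})=O_p(N^{1/4})$.

Write $z_t=Ez_t+\sigma_tY$, where $Y$ is the coordinate of the stacked innovations along a unit vector. Then $v_t=v_t^\perp+\ell Y$, where $|\ell|\le1$, $E|v_t^\perp|^3\le C$, and $v_t^\perp$ depends only on the orthogonal coordinates. Given those coordinates, $Y$ has a bounded density by Lemma 1. On $\{|z_t|\le1\}$ we have $|Y|\le C$. By (10) and (12),
$$E\sum_tk_t|w_t|^3\le CN^{-1}\sum_t\sigma_t^{-1}\le C.\tag{13}$$

Finally, let $\lambda_t$ be the density of $z_t$ given $(\mathcal F_{t-1},x_{2t})$. Since $\Gamma_1\ge I/C_1$, it is regular with a larger constant, and hence bounded. For every fixed $c>0$, Lemma 1(a) gives
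$$\sup_{|z|\le n^{-c}}|\lambda_t(z)-\lambda_t(0)|\le o(1)\lambda_t(0)+n^{-10},\tag{14}$$
with a nonrandom $o(1)$. Indeed, if $\lambda_t(0)\ge n^{-12}$, then $\log\lambda_t$ varies by $O(n^{-c}\sqrt{\log n})$ on this interval. Otherwise $\lambda_t\le n^{-11}$ on it for large $n$.

*Step 2: local expansions.* Let $\chi_t=\mathbb I\{|w_t|\le N^{3/10}\}$. Suppose that $k_t\ne0$, or that $f_{t,\theta}\ne0$ for some $\theta\in\Theta_n$. Then $|z_t|\le C|w_t|\delta\log n$, so $|w_t|\le C(1+|v_t|)$ by (12). With probability tending to one, multiplication by $\chi_t$ therefore changes neither $k_t$ nor the criterion on $\Theta_n$. We verify the definition for $\chi_tf_{t,\theta}$.

When $\chi_t=1$, we have $|w_t'\theta|\le n^{-c}$ on $\Theta_n$. Integrating over $z_t$ and using (c) and (14), we get, uniformly on $\Theta_n$,
$$\begin{aligned}
E[f_{t,\theta}\mid\mathcal F_{t-1},x_{2t}]&=-\{\tfrac12+o(1)\}\lambda_t(0)\kappa_t(w_t'\theta)^2+O(n^{-10}),\\
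E[(f_{t,\theta_1}-f_{t,\theta_2})^2\mid\mathcal F_{t-1},x_{2t}]&=\{1+o(1)\}\lambda_t(0)|w_t'(\theta_1-\theta_2)|+O(n^{-10}),\\
NE[k_t\mid\mathcal F_{t-1},x_{2t}]&=\{1+o(1)\}\lambda_t(0)+O(n^{-10}).
\end{aligned}$$
Let $\phi_t$ be $\chi_t|w_t's|$ or an entry of $\chi_t\kappa_tw_tw_t'$. Then $|k_t\phi_t|\le CN^{-1/15}$. By (13), the martingale $\sum_t(k_t\phi_t-E_{t-1}k_t\phi_t)$ has variance $O(N^{-1/15})$. Hence
$$N^{-1}\sum_tE_{t-1}[\lambda_t(0)\phi_t]=\sum_tk_t\phi_t+o_p(1)=O_p(1).\tag{15}$$
This proves (i) and (ii).

The oscillation over a cube of side $\epsilon$ in $\Theta_n$ vanishes unless $z_t$ lies in a subinterval of $[-n^{-c},n^{-c}]$ of length at most $C|w_t|\epsilon$, determined by $w_t$. Thus (iii) follows from (14), (15) and boundedness of $\lambda_t$.

Truncating $|w_t's|$ and $(w_t's)^2$ at a level $R$ turns $L_n(s)$ and $s'V_ns$ into basic functionals, by (10) and (11). The expected error is at most $C/R$ by (13). This proves the first part of (iv).

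*Step 3: nondegeneracy.* We first show that $\sum_tk_t$ is bounded away from zero in probability. For $j=1,\dots,r$, put
$$n_j=\lfloor4^{-j}n\rfloor,\qquad Y_j=\sum_{2n_j<t\le3n_j}k_t,\qquad m_j=\frac{n_j}{N\sigma_{n_j}}\ge\frac{n_j}n.$$
Call $j$ *good* if $|E_{n_j}z_t|\le R\sigma_{n_j}$ for at least half of the times in this sum. Since $Ez_t^2\le C\sigma_{n_j}^2$ at these times, $j$ fails to be good with probability at most $C/R^2$.

If $j$ is good, the lower density bound gives $E_{n_j}Y_j\ge c_Rm_j$. By (10) and (11), $E_{n_j}Y_j^2\le Cm_j(N^{-2/3}+m_j)\le Cm_j^2$ for large $n$. By the Paley–Zygmund inequality, $Y_j\ge c_Rm_j/2$ then has conditional probability at least some $q_R>0$.

Since $3n_{j+1}\le n_j$ for large $n$, we can condition successively in chronological order. The probability that $Y_j<c_Rm_j/2$ for every $j\le r$ is at most
$$2C/R^2+(1-q_R)^{r/2},$$
where the first term bounds the probability that fewer than half of the indices are good. Choosing $R$ and then $r$ large proves the claim.

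By (13), for any prescribed probability below one we can now choose $R$ and $m_0>0$ so that $\sum_tk_t^R\ge m_0$ with at least that probability for large $n$. Here $k_t^R=k_t\mathbb I\{|w_t|\le R\}$.

We have $\det\Gamma_n=\sigma_n^2\det\Omega$. Hence, for $t-j\ge\eta n$, the density of $(z_t,\Omega^{-1/2}x_{2t})$ given $\mathcal F_j$ is at most $C_\eta/\sigma_n$. For a proper subspace $\mathcal S\subset\mathbb R^d$ and $\epsilon<1/2$, the set of $\omega$ with $|\omega|\le R$ and $\operatorname{dist}((1,\omega')',\mathcal S)\le\epsilon$ has volume at most $C_R\epsilon$. For any $\mathcal F_j$-measurable proper subspace, (10) and (11) therefore give
$$E_j\sum_{t\ge j}k_t^R\,\mathbb I\{\operatorname{dist}(w_t,\mathcal S)\le\epsilon\}\le N^{-2/3}+C\eta^{1-H}+C_{\eta,R}\,\epsilon.\tag{16}$$

Suppose that $t_1\le\dots\le t_d$ and $|\det(w_{t_1},\dots,w_{t_d})|\le\epsilon^d$. Since $|w_{t_1}|\ge1$, some later vector is within $\epsilon$ of the span of its predecessors. Let $\mathcal W$ be the sum of $k_{t_1}^R\cdots k_{t_d}^R$ over all tuples, in any order, with such a small determinant. Successive conditioning bounds $E\mathcal W$ by $C$ times the right side of (16). This can be made arbitrarily small by choosing $\eta$ and then $\epsilon$.

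The Cauchy–Binet formula gives
$$\det\sum_tk_t^Rw_tw_t'\ge\frac{\epsilon^{2d}}{d!}\Big\{\Big(\sum_tk_t^R\Big)^d-\mathcal W\Big\}.$$
Since $V_n=O_p(1)$, its smallest eigenvalue is bounded away from zero in probability. The same holds for $\min_{|s|=1}L_n(s)$, by (13) and the Cauchy–Schwarz inequality
$$\Big\{\sum_tk_t(w_t's)^2\Big\}^2\le L_n(s)\sum_tk_t|w_t's|^3.\tag{17}$$
This completes (iv).

*Step 4: localization.* Return to the untruncated criterion on $D(\mathcal B-\beta_0)$. This set contains $\Theta_n$ for large $n$ and has diameter $O(n)$. A cube $U$ of side $\epsilon$ satisfies $E_{t-1}\operatorname{osc}_t(U)\le C\epsilon E_{t-1}|w_t|$, and $E|w_t|\le Cn$. So Lemma M′ applies with a grid of mesh $n^{-3}$.

Put $h=\delta(\log n)^{1/3}$. By (c) and (10), uniformly in $\theta$,
$$-\sum_tE_{t-1}f_{t,\theta}=\sum_tE_{t-1}|\pi_tf_{t,\theta}|\ge ch\Big\{\Pi(\theta)-\sum_tE_{t-1}\mathbb I\{|z_t|\le h\}\Big\}=ch\{\Pi(\theta)-O_p(Nh)\}.$$
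The criterion is nonnegative at $\hat\theta$, so Lemma M′ gives
$$\Pi(\hat\theta)=O_p(Nh+h^{-2}\log n)=O_p(N^{2/3}(\log n)^{1/3}).$$

On the boundary of $\Theta_n$, Step 2 gives $\Pi(\theta)\ge N\{L_n(\theta)-o_p(|\theta|)\}$. This is uniform in direction, because the two sums in (15) are seminorms in $s$ with tight Lipschitz constants. By Step 3, the lower bound has order $N^{2/3}\log n$. As $\Pi$ is nondecreasing along rays from the origin, $\hat\theta\in\Theta_n$ with probability tending to one.

Thus (2) holds. For each random group the predictable sums are divided by $B$, and the same argument applies. Theorems 1 and 2 give the conclusions along every sequence of models and vectors $a$, which is the asserted uniformity. The order of $a'(\hat\beta-\beta_0)$ is exact by Lemma 3. □

When the regressors have a scaling limit, the mixing law can be identified.

**Corollary 1.** *In Theorem 3, let $\beta_0$ and $\kappa_t=\kappa$ be fixed. Suppose that $cI\le n^{-2H}\Gamma_n\le CI$, and that $n^{-H}x_{\lfloor nr\rfloor}$ converges weakly in the Skorokhod space on $[0,1]$ to a continuous process $W=(W_1,W_2')'$. Then the local time*
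$$\ell(r)=\lim_{\eta\to0}\eta^{-1}\int_0^r(1-|b'W(u)|/\eta)_+\,du$$
*exists as an $L_2$ limit, and*
$$\big(n^{(1-H)/3}(\hat\beta_1-\beta_{01}),\ n^{(1+2H)/3}(\hat\beta_2-\beta_{02})\big)\xrightarrow{d}S.$$
*With $w(r)=(1,W_2(r)')'$, the conditional law of $S$ given $(V,L)$ is $\mathrm{KP}(V,L)$, where*
$$V=\kappa\int_0^1w(r)w(r)'\,d\ell(r),\qquad L(s)=\int_0^1|w(r)'s|\,d\ell(r).$$

*Proof.* Here $N$ is comparable to $n^{1-H}$ and $\Omega$ to $n^{2H}I$. We may therefore use $N=n^{1-H}$ and $D=\operatorname{diag}(1,n^HI)$, which changes only constants in the preceding proof.

Put $k_t^\eta=(n\eta)^{-1}(1-|z_t|/(\eta n^H))_+$. Since $\sigma_j\ge cj^H$, the bounds of Step 1 give, for large $n$,
$$|E_t(k_{t+j}-k_{t+j}^\eta)|\le CN^{-1}\min(j^{-H},\eta n^Hj^{-2H}).$$
Also $E\sum_t(k_t+k_t^\eta)\le C$, and the summands tend to zero uniformly. Expanding the square and conditioning on the earlier index yields
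$$\limsup_nE\Big\{\sum_{t\le nr}(k_t-k_t^\eta)\Big\}^2\le C\int_0^1\min(u^{-H},\eta u^{-2H})\,du.$$
The right side tends to zero with $\eta$.

For fixed $\eta$, the sum $\sum_{t\le nr}k_t^\eta$ converges jointly with the path to the integral in the definition of $\ell(r)$. By Fatou's lemma these integrals are Cauchy in $L_2$ as $\eta\to0$. It follows that the measure with mass $k_t$ at $t/n$ converges in law to $d\ell$, jointly with the path. As $W$ is continuous, $(V_n,L_n)$ converges in law to $(V,L)$, and Theorem 3 applies. □

For a driftless random walk with identically distributed steps, $H=1/2$ and $W$ is a Brownian motion. The rates are then $n^{1/6}$ for the intercept and $n^{2/3}$ for the slopes, and (b) asks for eight moments.

### 4.2. Least median of squares

Consider $y_t=X_t'\beta_0+u_t$, where $X_t\in\mathbb R^d$ is $\mathcal F_{t-1}$-measurable. The estimator $\hat\beta$ minimizes the $\lceil n/2\rceil$-th smallest absolute residual over a fixed compact set $\mathcal B$. We assume that $\mathcal B$ contains a ball of fixed radius around $\beta_0$, and impose Assumption D and the following conditions.

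- **(d)** $u_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Its fixed density $\gamma$ is symmetric, nonincreasing on $[0,\infty)$, and has a bounded continuous derivative. At the median $\nu_0$ of $|u_t|$, $\dot\gamma(\nu_0)<0$.
- **(e)** For a nonrandom symmetric matrix $D$ with $\|D^{-1}\|\le C$ and $\|D\|\le n^C$, the sequence $w_t=D^{-1}X_t$ is a linear state with $E|w_t|^4\le C$. The smallest eigenvalue of $n^{-1}\sum_tw_tw_t'$ is bounded away from zero in probability.

The dependence between $u_t$ and $\varepsilon_t$ is unrestricted. Let $\mathcal C$ have Chernoff's law, that of the maximizer of standard two-sided Brownian motion minus $s^2$.

**Theorem 4.** *Under these conditions, the conclusion of Theorem 1 holds for $\hat\theta=D(\hat\beta-\beta_0)$, with $N=n$ and*
$$V_n=\frac{2|\dot\gamma(\nu_0)|}n\sum_tw_tw_t',\qquad L_n(s)=\frac{2\gamma(\nu_0)}n\sum_t|w_t's|.$$
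*If $d=1$, then*
$$\left\{\frac{\dot\gamma(\nu_0)^2}{2\gamma(\nu_0)}\cdot\frac{(\sum_tX_t^2)^2}{\sum_t|X_t|}\right\}^{1/3}(\hat\beta-\beta_0)\xrightarrow{d}\mathcal C.\tag{18}$$
*In particular, let $y_t=\beta_0y_{t-1}+\varepsilon_t$ with $y_0=0$ and $\mathcal B=[-2,2]$, where $u_t=\varepsilon_t$ satisfies Assumption D and (d). Then (18) holds uniformly over $\beta_0\in[-1,1]$.*

*Proof.* Put
$$M(\theta,\nu)=\sum_t\mathbb I\{|u_t-w_t'\theta|\le\nu\},\qquad m(a,\nu)=P\{|u_t-a|\le\nu\}.$$
Let $f_{t,\theta}$ be the summands of $F(\theta)=M(\theta,\nu_0)-M(0,\nu_0)$.

Since $\max_t|w_t|=O_p(n^{1/4})$, we have $\max_t|w_t'\theta|=O_p(n^{-1/12}\log n)$ uniformly on $\Theta_n$. Condition (i) follows from $m(a,\nu_0)-m(0,\nu_0)=\{\dot\gamma(\nu_0)+o(1)\}a^2$. The difference $f_{t,\theta_1}-f_{t,\theta_2}$ equals $\pm1$ when $u_t$ lies in one of two intervals of length $|w_t'(\theta_1-\theta_2)|$ near $\pm\nu_0$, and vanishes otherwise. This gives (ii) and (iii). Truncation of the summands of $s'V_ns$ and $L_n(s)$, condition (e) and the argument of (17) give (iv). It remains to verify (2).

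Let $\hat\nu$ be the minimized residual. By definition,
$$M(\theta,\hat\nu-1/n)<n/2\le M(\hat\theta,\hat\nu)\qquad\text{for all feasible }\theta.\tag{19}$$
Lemma M′, indexed by $(\theta,\nu)$ with $0\le\nu\le2\nu_0$, gives $M(\theta,\nu)=\sum_tm(w_t'\theta,\nu)+O_p(\sqrt{n\log n})$ uniformly. We have $m(a,\nu)\le m(0,\nu)$, $m(0,\nu_0)=1/2$ and $\gamma(\nu_0)>0$. It follows that $\hat\nu-\nu_0=O_p(\sqrt{\log n/n})$.

Put $Q(\theta)=\sum_t\min\{(w_t'\theta)^2,1\}$, so that $\sum_t\min(|w_t'\theta|,1)\le\sqrt{nQ(\theta)}$. Note that $|\partial_\nu m(a,\nu)-\partial_\nu m(0,\nu)|\le C\min(|a|,1)$. Applying Lemma M′ to the summands of $M(\theta,\nu)-M(\theta,\nu_0)$ gives
$$M(\theta,\nu)-M(\theta,\nu_0)=n\{m(0,\nu)-m(0,\nu_0)\}+O_p\big((\sqrt{Q(\theta)}+n^{1/4})\log n\big),$$
uniformly in $\theta$ and in $|\nu-\nu_0|\le n^{-1/2}\log n$. Combined with (19), this yields, uniformly in feasible $\theta$,
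$$F(\hat\theta)\ge F(\theta)-O_p\big((Q(\hat\theta)^{1/2}+Q(\theta)^{1/2}+n^{1/4})\log n\big).\tag{20}$$

By (d), $m(a,\nu_0)-m(0,\nu_0)\le-c\min(a^2,1)$. One more application of Lemma M′ shows that, with probability tending to one,
$$F(\hat\theta)\le-cQ(\hat\theta)+C\{(nQ(\hat\theta))^{1/4}\sqrt{\log n}+\log n\}.$$
Taking $\theta=0$ in (20) now gives $Q(\hat\theta)=O_p(n^{1/3}(\log n)^{2/3})$.

By (e), $Q$ has exact order $n^{1/3}(\log n)^2$ on the boundary of $\Theta_n$, and it is nondecreasing along rays. So $\hat\theta\in\Theta_n$ with probability tending to one. On $\Theta_n$ the error in (20) is $o_p(n^{1/3})$. This proves (2).

When $d=1$, Brownian scaling shows that $\mathrm{KP}(V,L)$ is the law of $\{4L(1)/V^2\}^{1/3}\mathcal C$. The left side of (18) equals $\{V_n^2/(4L_n(1))\}^{1/3}n^{1/3}\hat\theta$. By the joint convergence in Theorem 1, each of its subsequential limits has the law of $\mathcal C$.

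For the autoregression, take any sequence of roots in $[-1,1]$. Put $\sigma_k^2=\sum_{j<k}\beta_0^{2j}$ and $D=\sigma_n$. The moment bound in (e) holds, and $\sigma_n^2\le(n/k)\sigma_k^2$. By Lemma 1, $P\{|w_t|\le\eta\}\le C\eta\sigma_n/\sigma_{t-1}$ for $t\ge2$. The expected fraction of times with $|w_t|\le\eta$ is therefore at most $C\eta+1/n$, which gives the rest of (e). Since the sequence of roots was arbitrary, the convergence is uniform. □

At the unit root, (18) gives the rate $n^{5/6}$, which is slower than the rate $n$ of least squares. In exchange the limit law does not depend on the root. So and Shin (1999) obtained a similar invariance by using the sign of the regressor as an instrument. Here it results from the discontinuity of the criterion.
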